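# The price of symmetric weights in graph convolutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear graph convolution with shared symmetric weights is the gradient flow of an energy. This constraint appears harmless, since a wide enough gradient flow can interpolate any frequency response. We determine its cost in terms of the *gain*, the product of the Lipschitz constants of the encoder, the propagation and the decoder, with no restriction on width or depth. First, a gradient flow of moderate gain can carry only near-extreme frequencies over long distances. Moving a signal across a ring of $2r$ nodes requires gain at least $2^{r-3}/r$, whereas antisymmetric weights need gain $1$. Second, the largest number of pass bands available at gain $\gamma$ is of order $\gamma$ when the two channel-mixing matrices commute, and of order $\gamma^2/\log\gamma$ in general. Finally, realizing all bounded responses on $N\ge3\delta^{-2}$ frequencies in geometric progression of ratio $e^{-\delta}$, $\delta\le1$, costs
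$$e^{\pi^2/(2\delta)}\sqrt{N(1+\delta\log N)},$$
up to absolute constants. The matching construction comes from the finite Hilbert transform.

## 1 Introduction

Graph convolutions alternate between mixing feature channels and propagating them along edges. Di Giovanni et al. (2023a) showed that, with symmetric weights $\Omega$ and $W$, linear convolutions descend an energy that models attraction and repulsion between adjacent nodes. They deduced that very deep models are dominated by one of the two ends of the Laplacian spectrum, which results in over-smoothing or over-sharpening.

Citing Hu et al. (2019), they also remark that symmetry costs no expressive power. Qualitatively this is right. At finite depth, a decoder can subtract smoothed channels from one another and isolate any frequency. However, this relies on cancellation, and a model that cancels many digits is of little use. We therefore ask:

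- **Q.1** Can a gradient flow, given enough width and depth, implement long-range or frequency-selective filters without large cancellations?

Their explicit spectral formulas concern $\Omega=0$ or $\Omega=W$, where a change of basis decouples the channels. The energy also allows matrices that do not commute, which leads to a second question:

- **Q.2** What is the exact cost of separating many frequencies, and can non-commuting weights reduce it?

**Contributions and outline.** We measure cancellation by the gain $\gamma$, defined in Section 2. Our lower bounds hold for every width, depth and step size.

- In Section 4 we answer Q.1 negatively. On every graph, the influence carried by intermediate frequencies decays exponentially with distance, uniformly in the depth (Theorem 4.2). Antisymmetric weights have no such limitation (Proposition 4.4).
- In Section 5 we prove that $N$ alternations of the response require gain of order $\sqrt{N\log N}$, and of order $N$ for commuting weights. Both orders are attained (Theorem 5.1).
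- In Section 6 we complete the answer to Q.2 by finding the cost of a geometric filter bank, sharply in both its size and its resolution (Theorem 6.1).

## 2 Gradient flows as filters

### 2.1 Preliminaries on graphs and gradient flows

**Notations and conventions.** Let $\mathsf G$ be a connected undirected graph on $n\ge2$ nodes. Let $\mathsf A=D^{-1/2}AD^{-1/2}$ be its normalized adjacency matrix, and let $\Delta=I-\mathsf A$ have largest eigenvalue $\Lambda$. An eigenvalue $\lambda$ of $\Delta$ corresponds to the *frequency* $x=\lambda/\Lambda$, so $0$ and $1$ are always frequencies. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

**The model.** Features $F\in\mathbb R^{n\times d}$ evolve by
$$\dot F=-F\Omega+\mathsf AFW\qquad\text{or}\qquad F(t+\tau)=F(t)+\tau\big(-F(t)\Omega+\mathsf AF(t)W\big),\tag{1}$$
for a time $T$ or for $m$ layers. When $\Omega$ and $W$ are symmetric, we call either model a *gradient flow*. The associated energy is $\operatorname{tr}(F\Omega F^\top)-\operatorname{tr}(F^\top\mathsf AFW)$.

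An input $f\in\mathbb R^n$ is encoded as $F(0)=fu^\top$, and the output is $Fv$, with $u,v\in\mathbb R^d$. The resulting map is $\mathcal T_h=h(\Delta/\Lambda)$, where the *response* $h$ is
$$h(x)=u^\top U(x)v,\qquad U(x)=e^{TM(x)}\ \text{ or }\ (I+\tau M(x))^m,\qquad M(x)=(1-\Lambda x)W-\Omega.$$

### 2.2 The gain of a graph convolution

**Definition 2.1.** The *gain* is $\gamma=\|u\|\,\|v\|\max_x\|U(x)\|$, where $x$ ranges over the frequencies of $\mathsf G$.

The last factor is the exact Lipschitz constant of the whole propagation block. Thus $\gamma$ is the worst-case output error per unit of relative error in the encoding of a unit input. It does not charge for width, depth or the size of the weights.

**Lemma 2.2.** *The response of a gradient flow of gain $\gamma$ has the form*
$$h(x)=\gamma\big\langle u,e^{-(1-x)P-xQ}v\big\rangle\qquad\text{or}\qquad h(x)=\gamma\big\langle u,((1-x)S_0+xS_1)^mv\big\rangle,\tag{2}$$
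*where $u,v$ are unit vectors, $P,Q\succeq0$, and $S_0,S_1$ are symmetric contractions. These matrices commute if $\Omega$ and $W$ do. Conversely, every function (2) is the response of a gradient flow of gain at most $\gamma$.*

## 3 Filters and over-squashing: overview on related work

Graph networks have been analyzed as filters by Balcilar et al. (2021), and Wang and Zhang (2022) proved universality of linear spectral models under non-degeneracy assumptions. These works concern which filters can be represented. We study the norm needed to represent them.

**Understanding long-range propagation.** Over-squashing was identified by Alon and Yahav (2021). Di Giovanni et al. (2023b) bound it in terms of width, depth, weights and topology, often with the ring transfer task of Bodnar et al. (2021) as a test case. Bianchi (2026) reports deteriorating conditioning for rational filters on that task. Antisymmetric and unitary models (Gravina et al., 2023; Kiani et al., 2024) were designed to avoid dissipation. Our bounds exclude all linear models with shared symmetric weights and moderate gain at once.

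**Understanding the cost of a real spectrum.** The closest result we know is that of Ran-Milo et al. (2024). They use high-order finite differences to show that real diagonal state space models need exponentially large dimension or parameters to copy a sequence. Our test functional in Appendix C.1 also contains such a difference. Diagonal models correspond to our commuting case, where responses are sums of scalar exponentials or powers. That reduction fails in general, and so do the bounds it gives. Although $\operatorname{tr}e^{-P-xQ}$ is a positive mixture of exponentials (Stahl, 2013), the matrix itself need not be monotone in $x$; see Damase and Khare (2026) for recent results. Theorem 5.1 determines how much one matrix element can oscillate.

**The general strategy.** Section 4 combines the power inequality for the numerical radius with polynomial approximation, in the manner of Demko et al. (1984). The sharp lower bounds compare propagators with resolvents. The upper bound uses Schur complements (Anderson and Trapp, 1975) and the diagonalization of the finite Hilbert transform (Koppelman and Pincus, 1959). It was suggested by the positive commutators of Kato (1991).

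## 4 Only the extreme frequencies travel

Symmetry turns control at the two extreme frequencies into control on a complex domain.

**Lemma 4.1.** *The response of a gradient flow satisfies $|h(x)|\le2\gamma$ for all complex $x$ with $|1-2x|\le1$.*

For $0<\varepsilon<1$, let $\Pi_\varepsilon$ be the spectral projection of $\Delta$ onto the near-extreme frequencies, those with $4x(1-x)<\varepsilon$.

**Theorem 4.2.** *Let $f,y\in\mathbb R^n$ be unit signals whose supports are at distance at least $r\ge1$. Every gradient flow satisfies*
$$|\langle y,\mathcal T_hf\rangle|\le\|\Pi_\varepsilon y\|\,\|\Pi_\varepsilon\mathcal T_hf\|+C\gamma\sqrt r\,e^{-\varepsilon r/32}.$$
*In particular, if $\|\mathcal T_hf-y\|\le\eta$ and $\|\Pi_\varepsilon y\|\le1-2\eta$, then $\gamma\ge c\,\eta\,r^{-1/2}e^{\varepsilon r/32}$.*

**Over-squashing at every depth.** The dominance of the extreme frequencies, known in the limit of many layers, thus appears at *any* depth once we look far from the source. For example, on a bipartite graph of minimum degree at least two, $\|\mathsf Ae_j\|^2\le1/2$, so $\|\Pi_{1/9}e_j\|\le3/4$. Copying one node to a distant node within error $1/8$ therefore has exponential cost. On rings the bound is explicit.

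**Corollary 4.3.** *Let $\mathsf G$ be the cycle on $2r$ nodes, with $r$ even. If a gradient flow approximates the antipodal permutation within $1/2$ in operator norm, then $\gamma\ge2^{r-3}/r$.*

**The role of symmetry.** The same equation with antisymmetric weights behaves very differently.

**Proposition 4.4.** *Let $x_1,\dots,x_N\in[0,1]$ be distinct, $y\in[-1,1]^N$ and $\eta>0$. Some time-continuous model (1) with antisymmetric weights, width $3$ and gain $1$ satisfies $|h(x_j)-y_j|<\eta$ for all $j$.*

The time $T$ here may be very large. On the ring, antisymmetric weights also achieve gain $O(r)$ with $T=1$ and with width and weights polynomial in $r$ (Appendix A).

## 5 Counting pass bands: the interaction between the two weight matrices

We say that $h$ has *$N$ alternations* if it takes values alternately $\ge1$ and $\le-1$ at some points $x_1<\dots<x_N$ of $[0,1]$. After a shift and a rescaling, this describes a filter with about $N/2$ pass bands separated by stop bands. The points may be placed anywhere.

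**Theorem 5.1.** *For $N\ge2$, the infimal gain of a gradient flow with $N$ alternations is*
$$\asymp\sqrt{N\log N}.$$
*Among gradient flows with $\Omega W=W\Omega$, it lies between $N-1$ and $2N-1$.*

Equivalently, a large gain $\gamma$ buys $\asymp\gamma^2/\log\gamma$ pass bands, but only $\asymp\gamma$ when $\Omega=0$ or when both matrices are diagonal.

**Where does the square root come from?** Call the functions $1/(1+bx)$, $b\ge0$, and $x^k$, $k=0,1,2,\dots$, *elementary filters*. Even for non-commuting weights, a matrix element of a resolvent is a bounded combination of elementary filters. Moreover, the Mellin transform of $e^{-t}$ decays at half the exponential rate of that of $1/(1+t)$. These two facts lead to the following principle.

**Proposition 5.2.** *Let $\mathcal Lf=\sum_jw_jf(x_j)$, where $x_j\in[0,1]$ and the real weights satisfy $\sum_j|w_j|\le1$. Let $K\ge2$, and suppose that $|\mathcal Lf|\le C_0/K$ for every elementary filter $f$. Then every gradient flow with $m\ge(\log K)^2/C_0$ layers satisfies*
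$$|\mathcal Lh|\le\frac{C_1\gamma}{\sqrt{K\log K}},$$
*where $C_1$ depends only on $C_0$.*

## 6 The sharp cost of a filter bank

Lemma 4.1 leaves room for fine resolution only near the ends of the spectrum. This suggests the geometric grids used for wavelets, $x_j=e^{-j\delta}$ with $1\le j\le N$. Let $\mathcal C(N,\delta)$ be the infimum of the $\gamma$ such that, for every $y\in[-1,1]^N$, some gradient flow of gain at most $\gamma$ satisfies $h(x_j)=y_j$ for all $j$.

**Theorem 6.1.** *For $0<\delta\le1$ and $N\ge3\delta^{-2}$,*
$$\mathcal C(N,\delta)\asymp e^{\pi^2/(2\delta)}\sqrt{N(1+\delta\log N)}.$$
*The lower bound already holds for the alternating target. The upper bound is achieved with $W\succeq0$, both in continuous time and at every sufficiently large depth.*

**Resolution and range.** Finer resolution is exponentially expensive, while additional octaves are comparatively cheap. Since $W\succeq0$ suffices, repulsion reduces this cost by at most a constant factor. In contrast, at fixed $\delta$, commuting weights lose a factor of order at least $\sqrt{N/\log N}$.

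**Remark.** The separation also occurs on the actual spectrum of a graph. The frequencies of long even cycles become dense in $[0,1]$, the constructed responses are continuous, and the lower bounds of Theorem 5.1 hold at arbitrary points.

## 7 Conclusions

**Summary and the messages of the work.** Linear gradient flows can represent any filter, but long-range transport and fine frequency selection cost them exponentially, regardless of width and depth. Within this class, non-commuting weights give an almost quadratic saving in the gain needed for many bands, and this saving is optimal.

**Limitations and future work.** We treat linear, source-free dynamics with shared weights and linear encoders and decoders. The results concern representation rather than training, and we report no experiments. The constants in Sections 5 and 6 are not optimized, and we do not bound the width of the optimal construction. Moreover, $N$ octaves fit in a spectrum only if its gap is exponentially small in $N$. The trade-off between width and gain, and the cost of general frequency grids, remain open.

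## Overview of the appendix

- Appendix A proves Lemma 2.2 and the results of Section 4.
- Appendix B proves Proposition 5.2 and Theorem 5.1, whose general upper bound is taken from Theorem 6.1.
- Appendix C proves Theorem 6.1.

**Additional conventions.** We write $\hat\rho(\xi)=\int e^{i\xi s}\rho(s)\,ds$. Let $G$ be a distribution function with an exponentially decaying density. Fourier inversion gives, in the sense of distributions,
$$G(s)=\int\kappa_G(\xi)e^{-i\xi s}d\xi,\qquad\kappa_G=\tfrac12\delta_0+\text{p.v.}\,\frac{i\,\widehat{G'}(\xi)}{2\pi\xi}.\tag{3}$$
Hence $G(-i\partial)$ is convolution with $\kappa_G$. For $\Phi(s)=1/(1+e^{-s})$,
$$\varphi(\xi):=\widehat{\Phi'}(\xi)=\frac{\pi\xi}{\sinh\pi\xi}=\prod_{l\ge1}\Big(1+\frac{\xi^2}{l^2}\Big)^{-1},\qquad\kappa_\Phi=\tfrac12\delta_0+\text{p.v.}\,\frac{i}{2\sinh\pi\xi}.\tag{4}$$

## A Proofs and additional details of Sections 2 and 4

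*Proof of Lemma 2.2.* Since $M(x)=(1-x)M(0)+xM(1)$ is symmetric, $\|U(x)\|$ is maximal at $x=0$ or $x=1$, and both are frequencies. In continuous time, let $\rho$ be the largest eigenvalue of $M(0)$ and $M(1)$. Set $P=T(\rho I-M(0))$ and $Q=T(\rho I-M(1))$. In discrete time, divide $I+\tau M(0)$ and $I+\tau M(1)$ by the larger of their norms (if both vanish, $h=0$). For the converse, every affine symmetric matrix function of $x$ can be written as $(1-\Lambda x)W-\Omega$. ∎

**Reduction to finite depth.** The first function in (2) is the locally uniform limit on $\mathbb C$ of the second, with $S_0=I-P/m$ and $S_1=I-Q/m$. This preserves $\gamma$ and commutativity. It therefore suffices to prove all lower bounds at finite depth. We write $S(x)=(1-x)S_0+xS_1$, $z=1-2x$ and $\tilde h(z)=h(x)$.

*Proof of Lemma 4.1.* For a complex unit vector $w$, we have $\langle w,S(x)w\rangle=a+bz$ with $a,b$ real and $|a\pm b|\le1$. Thus $|a|+|b|\le1$, so the numerical radius of $S(x)$ is at most $1$ when $|z|\le1$. By Berger's power inequality (Pearcy, 1966), the same holds for $S(x)^m$. The operator norm is at most twice the numerical radius. ∎

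*Proof of Theorem 4.2.* Let $k=\lfloor r/4\rfloor$. Since $\|\mathcal T_h\|\le\gamma$, we may assume $k\ge1$. Let $p$ be the Taylor polynomial of $\tilde h$ at $0$ of degree $2k-1$. Parseval and Cauchy–Schwarz give $|p|\le2\gamma\sqrt{2k}$ on the unit disc. By the maximum principle,
$$|\tilde h(z)-p(z)|\le2\gamma(1+\sqrt{2k})|z|^{2k}.$$
For $z\in[-1,1]$, put $w=1-z^2=4x(1-x)$ and $\chi(z)=\mathbb P[\mathrm{Bin}(k,w)\ge\varepsilon k/2]$. This is a polynomial in $z$ of degree at most $2k$, with values in $[0,1]$. Chernoff's bounds give $\chi\le(1+w)^k2^{-\varepsilon k/2}$ everywhere, and $1-\chi\le e^{-\varepsilon k/8}$ when $w\ge\varepsilon$. Decompose
$$\tilde h=\chi p+\chi(\tilde h-p)+(1-\chi)\tilde h.$$

The first term has degree less than $r$, so it contributes nothing to $\langle y,\mathcal T_hf\rangle$. The second is at most $2\gamma(1+\sqrt{2k})2^{-\varepsilon k/2}$ in modulus, because $|z|^{2k}(1+w)^k\le1$. The third contributes at most $\|\Pi_\varepsilon y\|\,\|\Pi_\varepsilon\mathcal T_hf\|$ on the range of $\Pi_\varepsilon$, and at most $\gamma e^{-\varepsilon k/8}$ on its complement. This proves the inequality.

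Under the additional hypotheses, its left side is at least $1-\eta$ and its first right-hand term is at most $1-2\eta$. ∎

*Proof of Corollary 4.3.* The antipodal permutation has eigenvalue $(-1)^k$ at $z_k=\cos(\pi k/r)$, so $(-1)^k\tilde h(z_k)\ge1/2$. Let $B(z)=\prod_{k=1}^{r-1}\frac{z-z_k}{1-z_kz}$, which has modulus one on the unit circle. The numbers $B'(z_k)$ alternate in sign, and $z_{r/2}=0$. Therefore
$$2\gamma\ge\Big|\frac1{2\pi i}\oint_{|z|=1}\frac{\tilde h}{B}\,dz\Big|=\sum_{k=1}^{r-1}\frac{|\tilde h(z_k)|}{|B'(z_k)|}\ge\frac1{2|B'(0)|}.$$
The $z_k$ are the roots of the Chebyshev polynomial $U_{r-1}$. Hence $|B'(0)|=\prod_{k\ne r/2}|z_k|=2^{1-r}|U_{r-1}'(0)|=r2^{1-r}$. ∎

*Proof of Proposition 4.4.* Take $u=v=e_1$ and
$$M(x)=\begin{pmatrix}0&x&\sqrt b\\-x&0&0\\-\sqrt b&0&0\end{pmatrix}.$$
Then $U(x)$ is orthogonal and $h(x)=\cos(T\sqrt{x^2+b})$. The functions $b\mapsto\sqrt{x_j^2+b}$ have distinct branch points, so they are linearly independent. By analyticity, their values are rationally independent for all but countably many $b>0$. Kronecker's theorem then provides $T$. ∎

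**A polynomial-size model on the ring.** Let $g$ be the even, 2-periodic, piecewise linear function with $g(z_k)=(-1)^k$. Then $|g|\le1$ and $|g'|\le Cr^2$. By Cauchy–Schwarz, its cosine coefficients satisfy $\sum_{l\le r^2}|g_l|\le Cr$ and $\sum_{l>l_0}|g_l|\le Cr^2/\sqrt{l_0}$. Truncate at $l_0=O(r^4)$ and realize each $\cos(\pi lz)$ by a $2\times2$ antisymmetric block of $W$, with $\Omega=0$. The direct sum has error at most $1/2$ and gain $O(r)$.

## B Proofs and additional details of Section 5

### B.1 Approximating a propagator by resolvents

In this subsection the constants may depend on $C_0$.

**Lemma B.1.** *Let $m,q\ge1$ be integers with $q^2\le4C_0m$. There is a real $\rho\in L^1(\mathbb R)$ with*
$$\|\rho\|_1\le C\frac{e^{\pi q/2}}{\sqrt q},\qquad\sup_{t\ge0}\Big|(1-t)_+^m-\int\frac{\rho(b)\,db}{1+e^bt}\Big|\le C\frac{e^{-\pi q/2}}{\sqrt q}.$$

*Proof.* With $t=e^{-s}$, we must approximate $G_m(s)=(1-e^{-s})_+^m$ by $\Phi*\rho$. The beta integral gives $\varphi_m(\xi):=\widehat{G_m'}(\xi)=\prod_{l\le m}(1-i\xi/l)^{-1}$. By (4),
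$$|\varphi_m(\xi)|^2\le\varphi(\xi)e^{\xi^2/m}\le C\varphi(\xi)\quad(|\xi|\le q),\qquad\varphi(\xi)\asymp(1+|\xi|)e^{-\pi|\xi|}.\tag{5}$$
Let $a=\varphi_m/\varphi$, $\chi_k(\xi)=(1-|\xi-k|)_+$ and $\chi=\sum_{|k|\le q}\chi_k$. Define $\rho$ by $\hat\rho=\chi a$. It is real because $a(-\xi)=\overline{a(\xi)}$.

The product formulas give $|(\log a)''|\le\pi^2/3$ and $|\operatorname{Re}(\log a)'|\le\pi$. Put $\beta_k=\operatorname{Im}(\log a)'(k)$. Then $e^{-i\beta_k\xi}a(\xi)$ and its derivative are bounded by $C|a(k)|$ on $[k-1,k+1]$. Modulation does not change the $L^1$ norm of an inverse transform, and $\|g\|_1\le C(\|\hat g\|_2+\|\hat g'\|_2)$. Applying this to each $\chi_ka$ and using (5),
$$\|\rho\|_1\le C\sum_{|k|\le q}|a(k)|\le C\sum_{|k|\le q}\frac{e^{\pi|k|/2}}{\sqrt{1+|k|}}\le C\frac{e^{\pi q/2}}{\sqrt q}.$$

Since $\int\rho=1$, the error $G_m-\Phi*\rho$ vanishes at $\pm\infty$. Its derivative has transform $(1-\chi)\varphi_m$, so the error is at most $\frac1\pi\int_q^\infty|\varphi_m(\xi)|\,d\xi/\xi$. For $\xi\ge q$,
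$$-(\log|\varphi_m|)'(\xi)=\sum_{l\le m}\frac\xi{l^2+\xi^2}\ge\frac{\min(m,q)}{2\xi}\ge\frac{cq}\xi.$$
The integral is therefore at most $C|\varphi_m(q)|/q$, and (5) concludes. The value $t=0$ follows by continuity. ∎

*Proof of Proposition 5.2.* First consider $f(x)=\langle u,((1-x)P+xQ)^{-1}v\rangle$, with $P,Q\succeq I$ and $u,v$ unit vectors. Let $\beta_i>0$ be the eigenvalues of $P^{-1/2}QP^{-1/2}$. Let $u_i,v_i$ be the coordinates of $P^{-1/2}u$ and $P^{-1/2}v$ in an orthonormal eigenbasis. Then
$$f(x)=\sum_i\frac{u_iv_i}{1+(\beta_i-1)x}.$$
We have $\sum u_i^2=\langle u,P^{-1}u\rangle\le1$ and $\sum u_i^2/\beta_i=\langle u,Q^{-1}u\rangle\le1$, and likewise for $v$.

If $\beta_i\ge1$, the $i$-th term is $u_iv_i$ times an elementary filter. Otherwise it is $u_iv_i/\beta_i$ times the convex combination $\sum_k\beta_i(1-\beta_i)^kx^k$. By Cauchy–Schwarz, $|\mathcal Lf|\le2C_0/K$.

Now let $H_\pm(x)=I\mp S(x)$. These matrices are affine in $x$ and positive semidefinite on $[0,1]$, and
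$$S^m=(I-H_+)_+^m+(-1)^m(I-H_-)_+^m.$$
Apply Lemma B.1 to $H_\pm(x)$ through the spectral theorem, with $q=\lceil\pi^{-1}\log K\rceil$. Each resolvent $(I+e^bH_\pm)^{-1}$ is of the type just considered. Since $\sum|w_j|\le1$,
$$|\mathcal Lh|\le\frac{C\gamma}{\sqrt q}\Big(\frac{e^{\pi q/2}}K+e^{-\pi q/2}\Big)\le\frac{C\gamma}{\sqrt{K\log K}}.\qquad∎$$

### B.2 Counting alternations

*Proof of Theorem 5.1.* At the alternation points, set
$$\mathcal Lf=\frac1{2(N-1)}\sum_{j<N}(-1)^j\big(f(x_j)-f(x_{j+1})\big).$$
Then $|\mathcal Lh|\ge1$. Elementary filters are monotone with values in $[0,1]$, so they satisfy $|\mathcal Lf|\le1/N$. The polynomial $h$ has at least $N-1$ zeros, so $m\ge N-1$. Proposition 5.2 with $K=N$ gives $\gamma\ge c\sqrt{N\log N}$. The matching upper bound is Theorem 6.1 with $\delta=1$ and $\max(N,3)$ points.

If the weights commute, diagonalize $S_0$ and $S_1$ simultaneously. Then $h=\gamma\sum_iu_iv_is_i(x)^m$, where each $s_i:[0,1]\to[-1,1]$ is affine. Each $s_i^m$ has total variation at most $2$, so $1\le|\mathcal Lh|\le\gamma/(N-1)$.

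Conversely, $1+2\sum_{k=1}^{N-1}(-1)^k\exp(-R^{2k+1}x)$ is realized by diagonal weights with gain $2N-1$. Its value at $R^{-2j}$ tends to $(-1)^{j-1}$ as $R\to\infty$, for $1\le j\le N$. ∎

## C Proofs and additional details of Section 6

Put $\omega=\pi/\delta$, $L=N\delta$ and $K=Le^{\pi\omega}$. Since $\sqrt N\le L\le N$, the claimed cost is
$$\asymp\sqrt{K\log K}\asymp e^{\pi\omega/2}\sqrt{L(\omega+\log L)}.\tag{6}$$

### C.1 The lower bound

Let $\nu=\lfloor N/3\rfloor$, so that $\nu\ge N/6$ and $\nu\delta^2\ge1/2$. Define weights by
$$V(z)=\sum_jw_jz^j=z\Big(\frac{1-z}2\Big)^\nu\Big(\frac1\nu\sum_{l=0}^{\nu-1}(-z)^l\Big)^2,$$
and let $\mathcal Lf=\sum_jw_jf(e^{-j\delta})$. The degree of $V$ is $3\nu-1\le N$. Moreover, $(-1)^{j-1}w_j\ge0$ and $\sum|w_j|=|V(-1)|=1$.

If $h(x_j)=(-1)^{j-1}$, then $\mathcal Lh=1$ and $m\ge N-1\ge c(\log K)^2$. Since $\omega e^{-\pi\omega}/\nu\le C/K$, Proposition 5.2 gives the lower bound once we show that
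$$|\mathcal Lf|\le C\omega e^{-\pi\omega}/\nu\quad\text{for every elementary filter }f.\tag{7}$$

For $f=x^k$, we have $|\mathcal Lf|=|V(e^{-k\delta})|\le2^{-\nu}/\nu^2$. This suffices because $\nu\ge\omega^2/(2\pi^2)$.

For $f=1/(1+bx)$ with $b>0$, we have $f(x_j)=\Phi(j\delta-\log b)$. Since $V(1)=0$, equations (3) and (4) give
$$|\mathcal Lf|\le\int_0^\infty\frac{|V(e^{i\xi\delta})|}{\sinh\pi\xi}\,d\xi=\frac1\nu\int_0^\infty\frac{|\sin(\xi\delta/2)|^\nu}{\sinh\pi\xi}\,\mathcal F(\xi)\,d\xi.$$
Here $\mathcal F(\xi)=\nu^{-1}|\sum_{l<\nu}(-1)^le^{il\xi\delta}|^2$ has period $2\omega$ and mean $1$.

We have $|\sin(\xi\delta/2)|/\sinh\pi\xi\le Ce^{-\pi\xi}$. For $\xi=\omega-t$ with $0\le t\le\omega$, the remaining factors satisfy
$$\sin^{\nu-1}(\xi\delta/2)=\cos^{\nu-1}(t\delta/2)\le e^{-(\nu-1)\delta^2t^2/8}\le Ce^{-t^2/16}\le Ce^{-\pi t}.$$
The factor multiplying $\mathcal F$ is thus at most $Ce^{-\pi\max(\xi,\omega)}$. Integrating period by period proves (7). ∎

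### C.2 Operations that do not increase the gain

Let $\mathcal R_0$ be the set of functions $x\mapsto\langle u,e^{-P-xQ}v\rangle$ on $(0,\infty)$, where $P,Q\succeq0$ are complex matrices and $\|u\|,\|v\|\le1$. Let $\mathcal R$ be its closure in the topology of pointwise convergence. We write $\|h\|_*\le\gamma$ when $h\in\gamma\mathcal R$.

Both sets are closed under conjugation and, by direct sums, absolutely convex. Viewing $\mathbb C^d$ as $\mathbb R^{2d}$ represents the real part of an element of $\mathcal R_0$ by real matrices. Bounded operators $P,Q\succeq0$ on a separable Hilbert space also give elements of $\mathcal R$, because their finite-dimensional compressions converge strongly.

Let $E(s)=e^{1-1/s}$ and $E(0)=0$. This function is continuous on $[0,1]$, and $e^{-H}=E((I+H)^{-1})$ for $H\succeq0$.

We call $\psi:(0,\infty)\to(0,\infty)$ a *complete Bernstein function* if it extends analytically to $\mathbb C\setminus(-\infty,0]$ with $\operatorname{Im}\psi\ge0$ on the upper half-plane. Such a function has the form $a+bx+\int\frac x{x+t}\,d\mu(t)$, with $a,b\ge0$ and $\mu$ a positive measure (Schilling et al., 2012, Theorem 6.2).

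**Lemma C.1.**

1. *Let $B\succeq0$ be a self-adjoint operator, possibly unbounded. Let $\Pi$ be an orthogonal projection, and $u,v$ unit vectors in its range. Then $x\mapsto\langle u,E(\Pi(I+xB)^{-1}\Pi)v\rangle$ belongs to $\mathcal R$.*
2. *If $h\in\mathcal R$ and $\psi$ is a complete Bernstein function, then $h\circ\psi\in\mathcal R$.*

*Proof.* Let $Y(x)=Y_0+xY_1$ with bounded $Y_0,Y_1\succeq0$, and suppose that $\Pi+Y(x)$ is invertible for $x>0$. With $Z=\Pi+\alpha(I-\Pi)$,
$$(I+ZYZ)^{-1}=Z^{-1}(Z^{-2}+Y)^{-1}Z^{-1}\longrightarrow\Pi(\Pi+Y)^{-1}\Pi$$
in norm as $\alpha\to\infty$. Applying $E$, we obtain
$$\big\langle u,E\big(\Pi(\Pi+Y(\cdot))^{-1}\Pi\big)v\big\rangle\in\mathcal R.\tag{8}$$

For (1), take $Y=I-\Pi+x\min(B,k)$ and let $k\to\infty$. The resolvents converge strongly, and applying $E$ preserves strong convergence.

For (2), it suffices to take $h\in\mathcal R_0$, with matrices $P,Q$. By continuity of $h$ and the integral representation, we may also take $\psi(x)=\sum_kc_kx/(x+b_k)$, a finite sum with $b_k,c_k>0$. Let $Y(x)$ be the matrix of the quadratic form
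$$(f,f_1,f_2,\dots)\mapsto\langle f,Pf\rangle+\sum_kc_k\Big(\|Q^{1/2}f-f_k\|^2+\frac x{b_k}\|f_k\|^2\Big),$$
and let $\Pi$ project onto $f$. Minimizing over the $f_k$ gives $\langle f,(P+\psi(x)Q)f\rangle$. By the Schur complement formula, $\Pi(\Pi+Y)^{-1}\Pi$ equals $(I+P+\psi(x)Q)^{-1}$ on the range of $\Pi$. Now use (8). ∎

### C.3 Imaginary powers from the finite Hilbert transform

**Lemma C.2.** *For $\xi,R\ge1$ there is a function $h$ with*
$$\|h\|_*\le Ce^{\pi\xi/2}\sqrt{R(\xi+\log R)},\qquad|h(x)-x^{i\xi}|\le\frac{|\log x|}R\quad(x>0).$$

*Proof.* **The operator.** On $L^2(\mathbb R,d\theta)$, let $\mathsf k=-i\partial$ and $B=e^{-\mathsf k}$. Let $\Pi$ be multiplication by the indicator of $(0,\xi)$. Then
$$\Pi(I+xB)^{-1}\Pi=\Pi\,\Phi(\mathsf k-\log x)\,\Pi=x^{i\theta}\,\Pi\Phi(\mathsf k)\Pi\,x^{-i\theta}.$$
Define an increasing diffeomorphism $\theta:\mathbb R\to(0,\xi)$ by
$$e^{2\pi\theta(p)}=\frac{1+e^{2\pi p}}{1+e^{2\pi(p-\xi)}}.\tag{9}$$
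The expression $\sqrt{a'(p_1)a'(p_2)}/(a(p_1)-a(p_2))$ is unchanged when an increasing Möbius map is applied to $a$. Taking $a(p)=e^{2\pi p}$ gives
$$\frac{\sqrt{\theta'(p_1)\theta'(p_2)}}{\sinh\pi(\theta(p_1)-\theta(p_2))}=\frac1{\sinh\pi(p_1-p_2)}.$$
Principal values are invariant under smooth changes of variable. By (4), the unitary map $f\mapsto\sqrt{\theta'}\,f\circ\theta$ from $L^2(0,\xi)$ to $L^2(\mathbb R,dp)$ therefore carries $\Pi\Phi(\mathsf k)\Pi$ to $\Phi(-i\partial_p)$.

Next, $E(\Phi(s))=\exp(-e^{-s})$ is a distribution function whose density has transform $\Gamma(1-it)$. By (3), its kernel away from $0$ is
$$\kappa(t)=\frac{\Gamma(-it)}{2\pi},\qquad|\kappa(t)|^2=\frac1{4\pi t\sinh\pi t}.$$
For unit $u,v\in L^2(\mathbb R,dp)$ with disjoint compact supports, Lemma C.1(1) shows that $\mathcal R$ contains
$$h_0(x)=\iint\mu(p_1,p_2)\,x^{i(\theta(p_1)-\theta(p_2))}\,dp_1dp_2,\qquad\mu(p_1,p_2)=\overline{u(p_1)}\,\kappa(p_1-p_2)\,v(p_2).$$

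**The encoder and the decoder.** Put $b=\frac1{2\pi}\log R$, $q=\xi+2b$ and $\beta=(\arg\kappa)'(q)$. Let $u$ and $v$ equal $2e^{i\beta p}$ on $[\xi+b,\xi+b+\frac14]$ and $[-b-\frac14,-b]$ respectively, and vanish elsewhere.

On the support of $\mu$ we have $p_1-p_2\in[q,q+\frac12]$. For $t\ge1$, the trigamma series gives $|(\log\kappa)''(t)|\le\sum_{l\ge0}(l^2+t^2)^{-1}<3$. So the argument of $\mu$ stays within $3/8$ of a constant, and
$$|h_0(1)|\ge\frac12\iint|\mu|\ge c\,\frac{e^{-\pi q/2}}{\sqrt q}\ge\frac{c\,e^{-\pi\xi/2}}{\sqrt{R(\xi+\log R)}}.$$
By (9), $0<2\pi\theta(p)\le e^{2\pi p}$ and $0<2\pi(\xi-\theta(p))\le e^{2\pi(\xi-p)}$. Hence $|\theta(p_1)-\theta(p_2)-\xi|\le1/(\pi R)$ on the support of $\mu$, which gives
$$|h_0(x)-h_0(1)x^{i\xi}|\le\frac{|\log x|}{\pi R}\iint|\mu|\le\frac{|\log x|}R\,|h_0(1)|.$$
Take $h=h_0/h_0(1)$. ∎

**Lemma C.3.** *Let $\xi\in\mathbb R$ and $R\ge1$. Let $g$ be analytic and bounded by $1$ on the strip $|\operatorname{Im}s|<\pi+1$. There is a function $h$ with*
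$$\|h\|_*\le Ce^{\pi|\xi|/2}\sqrt{R(1+|\xi|+\log R)},\qquad|h(x)-x^{i\xi}g(\log x)|\le\frac{C(1+|\log x|)}R.$$

*Proof.* By conjugation we may assume $\xi\ge0$. Replacing $(\xi,g)$ by $(\xi+1,e^{-is}g)$, we may assume $\xi\ge1$. Write $g=g_1+ig_2$, where $g_1,g_2$ are analytic and real on $\mathbb R$, and rescale. At the cost of absolute constants, we may thus assume that $g$ is real on $\mathbb R$ and $|g|\le1/2$.

Then $\phi=\arcsin g$ is analytic, real on $\mathbb R$ and bounded by $1$. Cauchy's estimate gives $|\phi'|\le1$ for $|\operatorname{Im}s|\le\pi$, so $|\operatorname{Im}\phi(s)|\le|\operatorname{Im}s|$ there. The functions
$$\psi_\pm(x)=\exp\frac{\xi\log x\pm\phi(\log x)}{\xi+1}$$
therefore satisfy $0\le\arg\psi_\pm(x)\le\arg x$ on the upper half-plane, and are complete Bernstein functions. For $x>0$ we have $|\log\psi_\pm(x)|\le1+|\log x|$ and
$$x^{i\xi}g(\log x)=\frac{\psi_+(x)^{i(\xi+1)}-\psi_-(x)^{i(\xi+1)}}{2i}.$$
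Apply Lemma C.2 with exponent $\xi+1$, and compose with $\psi_\pm$ using Lemma C.1(2). ∎

### C.4 The upper bound

Fix $y\in\{\pm1\}^N$ and let $s_j=\log x_j=-j\delta$. Put $J=\lceil\omega\rceil$ and $\xi_k=k\omega/J$ for $-J<k\le J$. Let $\chi(s)=(\sin(\alpha s)/(\alpha s))^2$ with $\alpha=\omega/(2J)\in[\frac14,\frac12]$, and define
$$g_k(s)=\frac1{2J}\sum_{l=1}^Ny_l\,e^{-i\xi_ks_l}\chi(s-s_l).$$
On the strip of Lemma C.3, $|\chi(s)|\le C/(1+|\operatorname{Re}s|^2)$. Hence $|g_k|\le C/(J\delta)\le C$ there.

The average over $k$ of $e^{i\xi_k(s_j-s_l)}$ equals $1$ if $2J$ divides $j-l$, and $0$ otherwise. In the first case $\chi(s_j-s_l)=0$ unless $j=l$. Consequently
$$y_j=\sum_kx_j^{i\xi_k}g_k(\log x_j).$$

Apply Lemma C.3 to the $k$-th term with $R_k=C_2L(1+J-|k|)^2$. Since $|\log x_j|\le L$, the errors sum to at most $1/4$ when $C_2$ is a large enough absolute constant. Since $|\xi_k|\le\omega-(J-|k|)/2$, the norm bounds sum to at most
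$$\gamma_0=Ce^{\pi\omega/2}\sqrt{L(\omega+\log L)}.$$
Approximate the sum at the $N$ points by an element of $\gamma_0\mathcal R_0$, and take its real part. This gives a response $h_y$ of gain at most $\gamma_0$ with $y_jh_y(x_j)>1/2$ for all $j$. These inequalities persist, for all $y$ simultaneously, if $e^{-P-xQ}$ is replaced by $(I-(P+xQ)/m)^m$ with $m$ sufficiently large.

The convex hull of the $2^N$ vectors $(h_y(x_j))_j$ has support function at least $\frac12\|\cdot\|_1$, so it contains $[-\frac12,\frac12]^N$. Taking direct sums, every target in $[-1,1]^N$ is interpolated exactly with gain at most $2\gamma_0$. In all these models $W$ is a positive multiple of $Q\succeq0$. By (6), this completes the proof of Theorem 6.1. ∎
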